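\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\newcommand{\UP}{\blacktriangle}
\newcommand{\DOWN}{\blacktriangledown}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\fn}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Three-valued functions whose core--support pairs are the rough sets of a serial relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
J\"arvinen and Radeleczki characterized the families $\F$ of three-valued functions on a set $U$ whose core--support pairs are the rough sets of a quasiorder. We extend the characterization to all serial relations $R\subseteq U\times V$, with no lattice assumption. If $\F$ is closed in the product topology, in particular if $U$ is finite, a single relation built from $\F$ decides the matter; in general our criterion involves a choice. For every $U$ we give explicit conditions for tolerances induced by irredundant coverings, which answers a question of the same authors. If $U$ is finite and $\F$ is given as a list, recognition takes polynomial time when $V$ may be chosen freely. It is NP-complete for tolerances on $U$ and for reflexive relations on $U$, in the latter case even for complete polarity sublattices of $\mathbf{3}^U$.
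\end{abstract}

\end{frontmatter}

\section{Introduction}

In the theory of Z.~Pawlak \cite{Paw}, a set $X$ is observed through its lower and upper approximations $X^\DOWN$ and $X^\UP$. The same information is carried by a function into the chain $\mathbf{3}=\{0<u<1\}$, with value $1$ on $X^\DOWN$, value $u$ on $X^\UP\setminus X^\DOWN$, and value $0$ elsewhere. The two approximations are the core and the support of this function. The construction makes sense for every serial relation, also between two universes \cite{YWW}. Each such relation $R$ thus determines a family $\F_R\subseteq\mathbf{3}^U$, and one would like to know which families occur.

J.~J\"arvinen and S.~Radeleczki \cite[Theorem~5.7]{JR21} proved that $\F$ is determined by a quasiorder exactly when it is a complete polarity sublattice of $\mathbf{3}^U$ satisfying three conditions, called there (C1)--(C3). Their proof uses the description of the rough sets of a quasiorder in \cite{JPR13} and reads the quasiorder off an Alexandrov topology. They asked for a corresponding result for tolerances induced by irredundant coverings, whose rough sets form a lattice \cite{JR14}, but not in general a sublattice of $\mathbf{3}^U$.

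These lattices were described up to isomorphism in \cite{JR18}. For an arbitrary relation, D.~Umadevi \cite{Uma} found the Dedekind--MacNeille completion of the ordered set of rough sets, and its structure for reflexive relations is studied in \cite{JR24,JR26}. Those results start from a relation or from an abstract algebra. Here the set $U$ and the functions are prescribed, and the relation has to be found.

In this work we treat all serial relations. Two features of quasiorders are then lost: $\F_R$ need not be a lattice, and it does not determine $R$. We replace them by a property of $\F$ alone. A set is \emph{erasable} if $\F$ is closed under overwriting the values on this set by $u$. The join-irreducible supports must occur as sets $\{v\}^\UP$ in every representation, and we show that all further sets $\{v\}^\UP$ are erasable. This leads to the following results.
\begin{enumerate}[(1)]
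\item Theorem~\ref{thm:main} characterizes the families $\F_R$ and describes all relations with a given family, in terms of certain collections of supports called bases. For a topologically closed family, only one explicitly defined collection has to be tested. Theorem~\ref{thm:onU} singles out reflexive relations and tolerances; there a choice of base remains.
\item Theorem~\ref{thm:covering} answers the question of \cite{JR21} on irredundant coverings for universes of any size. The same argument gives the characterization for quasiorders, with two conditions in place of three.
\item For finite $U$ and an explicitly listed $\F$, the existence of a serial relation from $U$ to some set can be decided in polynomial time. For reflexive relations and for tolerances the problem is NP-complete (Theorems~\ref{thm:reflexive} and~\ref{thm:tolerance}). Hence, unless $\mathrm{P}=\mathrm{NP}$, these two classes have no characterization which, like (C1)--(C3), can be checked in polynomial time.
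\end{enumerate}

Section~\ref{sec:columns} contains the notation and the lemma on erasable sets. The results (1), (2) and (3) are proved in Sections~\ref{sec:serial}, \ref{sec:prime} and~\ref{sec:complexity}, respectively. We use the axiom of choice freely.

\section{Three-valued functions and the columns of a relation}\label{sec:columns}

Throughout, $U$ is a nonempty set. The \emph{core} of $f\in\mathbf{3}^U$ is $C(f)=\{x\mid f(x)=1\}$ and its \emph{support} is $S(f)=\{x\mid f(x)\geq u\}$. It is convenient to record the complement of the core. If $A\cup B=U$, we write $\fn{A}{B}$ for the function with support $A$ and core $U\setminus B$. It takes the value $u$ exactly on $A\cap B$. The \emph{polarity}, which interchanges the values $0$ and $1$, is given by ${\sim}\fn{A}{B}=\fn{B}{A}$. A \emph{complete polarity sublattice} of $\mathbf{3}^U$ is a subset closed under $\sim$ and under all pointwise joins and meets. Unions, joins and meets of empty families are always allowed.

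A relation $R\subseteq U\times V$ is \emph{serial} if every set $R(x)=\{v\mid x\,R\,v\}$ is nonempty. Its \emph{columns} are the sets $N_v=\{x\mid x\,R\,v\}$, $v\in V$. Thus a serial relation is the same thing as an indexed family of sets covering $U$. For $X\subseteq V$, put
\[
X^\DOWN=\{x\in U\mid R(x)\subseteq X\},\qquad X^\UP=\bigcup_{v\in X}N_v,\qquad f_X=\fn{X^\UP}{(V\setminus X)^\UP}.
\]
The core--support pair of $f_X$ is the \emph{rough set} $(X^\DOWN,X^\UP)$. We say that $R$ \emph{determines} the family
\[
\F_R=\{f_X\mid X\subseteq V\}.
\]
A family is \emph{representable} if some serial relation determines it.

The following notions refer to a family $\F\subseteq\mathbf{3}^U$ only.

\begin{definition}
Let $\LL=\{S(f)\mid f\in\F\}$ be the set of \emph{supports}, and let $\J$ be the set of supports which are not unions of strictly smaller supports.
\begin{enumerate}[(a)]
\item Points $x$ and $y$ are \emph{compatible}, written $x\approx y$, if no $f\in\F$ satisfies $\{f(x),f(y)\}=\{0,1\}$.
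\item A point is \emph{crisp} if no $f\in\F$ takes the value $u$ at it. The set of crisp points is denoted by $K$.
\item A function $g\in\mathbf{3}^U$ is \emph{coherent} if $\{g(x),g(y)\}\neq\{0,1\}$ whenever $x\approx y$.
\item A \emph{granule} is a nonempty support whose points are pairwise compatible.
\item A set $E\subseteq U$ is \emph{erasable} if $\fn{A}{B}\in\F$ implies $\fn{A\cup E}{B\cup E}\in\F$. The set of erasable granules is denoted by $\D$.
\end{enumerate}
\end{definition}

The notions in (a) and (b) come from the natural duality for Kleene algebras of B.~A.~Davey and H.~Werner; see \cite{CD}. The relation $\approx$ is reflexive and symmetric, and all members of $\F$ are coherent. If $N$ is a granule and $\fn{A}{B}$ is coherent, then
\begin{equation}\label{eq:side}
N\subseteq A\quad\text{or}\quad N\subseteq B.
\end{equation}
Conversely, a nonempty support satisfying (\ref{eq:side}) for all $\fn{A}{B}\in\F$ is a granule.

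\begin{lemma}\label{lem:invariants}
Let $\F=\F_R$.
\begin{enumerate}[\rm (a)]
\item $\LL$ consists of all unions of columns.
\item $x\approx y$ if and only if some column contains both $x$ and $y$.
\item $x\in K$ if and only if $|R(x)|=1$.
\end{enumerate}
In particular, every member of $\J$ is a column, and every nonempty column is a granule.
\end{lemma}

\begin{proof}
Claim (a) follows from the definition of $X^\UP$. If $f_X(x)=1$ and $f_X(y)=0$, then $R(x)\cap R(y)=\emptyset$. Conversely, if these sets are disjoint, then $X=R(x)$ gives these values. This proves (b). Finally, $f_X(x)=u$ means that $R(x)$ meets both $X$ and $V\setminus X$, which gives (c). \qed
\end{proof}

We call $v\in V$ \emph{dominated} if $N_v\subseteq N_w$ for some $w\neq v$. A nonempty column is \emph{surplus} if it does not belong to $\J$ or is repeated, that is, equals $N_v$ for at least two indices $v$. The next lemma takes over the role played in \cite{JRV09} by A.~H.~Stone's partitions into cofinal sets \cite{Sto}.

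\begin{lemma}\label{lem:erase}
Let $\F=\F_R$.
\begin{enumerate}[\rm (a)]
\item If all elements of $W\subseteq V$ are dominated, then $W^\UP$ is erasable.
\item Every union of surplus columns is erasable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In each class of indices having the same column, fix a representative. For $v\in W$ we choose $s(v)\neq v$ with $N_v\subseteq N_{s(v)}$ as follows. If possible, the inclusion is strict. Otherwise the class of $v$ has at least two elements. Then $s(v)$ is its representative, unless $v$ itself is the representative, in which case $s(v)$ is any other element of the class.

Consider the simple graph on $V$ with the edges $\{v,s(v)\}$, $v\in W$. Each vertex contributes at most one edge. Hence, on a cycle of length at least three, $s$ would be a cyclic permutation. All columns on the cycle would be equal, and $s$ would send at least two of its vertices to the representative, which is impossible. So the graph is a forest. No component contains two vertices outside $W$, because a path with $n$ edges between them has only $n-1$ vertices that could contribute these edges.

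Let $X\subseteq V$. By colouring each tree properly with two colours, we find $Y\subseteq V$ such that $Y\setminus W=X\setminus W$ and $Y$ contains exactly one of $v$ and $s(v)$ for each $v\in W$. If $x\in N_v$ with $v\in W$, then $v,s(v)\in R(x)$, and so $f_Y(x)=u$. If $x\notin W^\UP$, then $R(x)\cap W=\emptyset$, and so $f_Y(x)=f_X(x)$.

(b) A repeated column has a dominated index. A column outside $\J$ is a union of strictly smaller columns, whose indices are dominated. Thus (a) applies. \qed
\end{proof}

\begin{example}
Let $U=\{a,b,c\}$. Take as columns the three singletons together with $U$, or the three singletons together with the three two-element sets. Both relations determine $\{0,u\}^U\cup\{u,1\}^U$, and by Lemma~\ref{lem:invariants} no column can be dropped from either of them. So a family need not have a least representation. We shall look for a greatest one.
\end{example}

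\section{Families determined by serial relations}\label{sec:serial}

Let $\F\subseteq\mathbf{3}^U$, and let $\G$ be a set of granules. For $A\subseteq U$ we write $A^\circ=\bigcup\{N\in\G\mid N\subseteq A\}$. A function $\fn{A}{B}$ \emph{splits over} $\G$ if $\J\setminus\G$ is the disjoint union of two sets $\mathcal{X}$ and $\mathcal{Y}$ such that
\[
A=A^\circ\cup\bigcup\mathcal{X}\qquad\text{and}\qquad B=B^\circ\cup\bigcup\mathcal{Y}.
\]
We call $\G$ a \emph{base} of $\F$ if the following conditions hold.
\begin{enumerate}[({R}1)]
\item $x\approx y$ if and only if some member of $\J\cup\G$ contains both $x$ and $y$.
\item $\F$ is the set of all coherent functions which split over $\G$.
\end{enumerate}

\begin{proposition}\label{prop:necessary}
Let $\F=\F_R$, and let $\G$ be a set of granules containing all surplus columns of $R$. If every union of members of $\G$ is erasable, then $\G$ is a base of $\F$.
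\end{proposition}

\begin{proof}
All nonempty columns lie in $\J\cup\G$, and all members of $\J\cup\G$ are granules. Hence (R1) follows from Lemma~\ref{lem:invariants}(b). Note also that each member of $\J\setminus\G$ equals $N_v$ for exactly one $v$.

Every $f_X$ is coherent. To see that it splits, let $\mathcal{X}$ consist of the members of $\J\setminus\G$ whose index is in $X$, and let $\mathcal{Y}$ consist of the others. The two required equalities hold because every remaining nonempty column belongs to $\G$.

Conversely, let $\fn{A}{B}$ be coherent and split by means of $\mathcal{X}$ and $\mathcal{Y}$. Put
\[
X=\{v\mid N_v\in\mathcal{X}\}\cup\{v\mid N_v\in\G\text{ and }N_v\subseteq A\},
\]
and write $f_X=\fn{A_0}{B_0}$. By (\ref{eq:side}), a member of $\G$ which is not included in $A$ is included in $B$. Therefore
\[
\bigcup\mathcal{X}\subseteq A_0\subseteq A\qquad\text{and}\qquad\bigcup\mathcal{Y}\subseteq B_0\subseteq B.
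\]
Let $E=(A\cap B)^\circ$, and suppose that $N\in\G$ and $N\subseteq A$. Applying (\ref{eq:side}) to $f_X$, we get $N\subseteq A_0$ or $N\subseteq B_0$, and in the latter case $N\subseteq E$. Thus $A^\circ\subseteq A_0\cup E$, and so $A=A_0\cup E$. In the same way, $B=B_0\cup E$. As $E$ is erasable, $\fn{A}{B}\in\F$. \qed
\end{proof}

We say that a relation \emph{lists} $\G$ if its nonempty columns are exactly the members of $\J\cup\G$, and a member of $\J$ is repeated if and only if it belongs to $\G$. For instance, the membership relation between $U$ and the disjoint union $\J\sqcup\G$ lists $\G$.

\begin{proposition}\label{prop:sufficient}
If $R$ lists a base $\G$ of $\F$, then $R$ is serial, $\F_R=\F$, and $\G$ is the set of surplus columns of $R$.
\end{proposition}

\begin{proof}
By (R1) and the reflexivity of $\approx$, the relation $R$ is serial. By (R1) and Lemma~\ref{lem:invariants}(b), the families $\F$ and $\F_R$ have the same compatibility relation.

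By (R2), every support of $\F$ is a union of columns. Conversely, let $A$ be a union of columns, and let $B$ be the union of the columns not included in $A$. Every column lies in $A$ or in $B$, so $\fn{A}{B}$ is defined and coherent. It splits over $\G$ with $\mathcal{X}=\{N\in\J\setminus\G\mid N\subseteq A\}$. Hence $A$ is a support of $\F$.

The two families therefore have the same supports and the same set $\J$. It follows that the surplus columns of $R$ are the members of $\G$. By Lemma~\ref{lem:erase}(b) and Proposition~\ref{prop:necessary}, $\G$ is also a base of $\F_R$. Now (R2) gives the same description for $\F$ and for $\F_R$. \qed
\end{proof}

A family $\F$ is \emph{closed} if it is closed in the product topology of $\mathbf{3}^U$. This means that $f\in\F$ whenever $f$ agrees on each finite set $Z\subseteq U$ with some $g_Z\in\F$. If $U$ is finite, all families are closed. Complete sublattices are closed, because $f=\bigvee_Z\bigwedge_{Z'\supseteq Z}g_{Z'}$. If all sets $R(x)$ are finite, then $\F_R$ is closed, being a continuous image of the compact space $\{0,1\}^V$.

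\begin{theorem}\label{thm:main}
Let $\F\subseteq\mathbf{3}^U$.
\begin{enumerate}[\rm (a)]
\item $\F$ is representable if and only if it has a base. The serial relations determining $\F$ are exactly those which list a base.
\item If $\F$ is closed, then it is representable if and only if {\rm (R1)} and {\rm (R2)} hold for $\G=\D$. In this case $\D$ is the greatest base, and $\F$ is determined by the membership relation between $U$ and $\J\sqcup\D$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\F=\F_R$, then $R$ lists the set of its surplus columns, and this set is a base by Lemma~\ref{lem:erase}(b) and Proposition~\ref{prop:necessary}. The converse is Proposition~\ref{prop:sufficient}.

(b) Let $\F=\F_R$ be closed. By Lemma~\ref{lem:erase}(b), $\D$ contains all surplus columns. A finite union of members of $\D$ is erasable, since they can be erased one after another. On a finite set, an arbitrary union agrees with a finite subunion, so it is erasable by closedness. By Proposition~\ref{prop:necessary}, $\D$ is a base. Every base is the set of surplus columns of a relation determining $\F$, and is therefore included in $\D$. The remaining claims follow from (a). \qed
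\end{proof}

The following examples show that (b) needs its hypothesis, and that representability cannot be detected on subsets of bounded size.

\begin{example}\label{exa:limits}
(a) Let $U$ be a nonprincipal ultrafilter on $V=\mathbb{N}$, and put $R(x)=x$. Given $X\subseteq V$ and $n\in V$, let $Y=X\setminus\{n\}$ if $X\in U$, and $Y=X\cup\{n\}$ otherwise. Then $f_Y$ has the value $u$ on $N_n$ and agrees with $f_X$ elsewhere. So all columns belong to $\D$. If $\D$ were a base of $\F_R$, their union $U$ would be erasable by Proposition~\ref{prop:sufficient} and Lemma~\ref{lem:erase}(b). But no $f_X$ is constantly $u$, because $X$ or its complement belongs to $U$.

(b) Let $U$ and $V$ be the sets of edges and vertices of a cycle of odd length $n\geq5$, and let $R$ be the incidence relation. Each $f_X$ takes the value $u$ an even number of times. Let $\F$ consist of $\F_R$ and the constant function $u$. Since paths are bipartite, $\F$ and $\F_R$ have the same restriction to each nonempty proper subset of $U$, so all these restrictions are representable. The granules of $\F$ are the $n$ columns of $R$, and they form $\J$. If $v$ and $w$ are adjacent, erasing $N_v$ in $f_{\{w\}}$ gives exactly three values $u$. Hence $\D=\emptyset$. As $\F\neq\F_R$, Theorem~\ref{thm:main}(b) shows that $\F$ is not representable.
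\end{example}

We now turn to relations on $U$ itself. If $\LL$ is closed under unions, we denote by $M_Z$ the greatest support disjoint from $Z\subseteq U$, and we write $M_x$ for $M_{\{x\}}$. Part (b) below uses the matching argument of Mendelsohn and Dulmage \cite{MD}. The operation in (c) is the orthocomplementation of upper approximations studied in \cite{JR14}.

\begin{theorem}\label{thm:onU}
A family $\F\subseteq\mathbf{3}^U$ is determined
\begin{enumerate}[\rm (a)]
\item by a serial relation on $U$ if and only if it has a base $\G$ with $|\J\sqcup\G|\leq|U|$;
\item by a reflexive relation on $U$ if and only if it has a base $\G$ for which there are injections $\alpha\colon\J\sqcup\G\to U$ and $\beta\colon U\setminus\bigcup\G\to\J$ with $\alpha(N)\in N$ and $x\in\beta(x)$ for all $N$ and $x$;
\item by a tolerance, that is, a reflexive and symmetric relation on $U$, if and only if $\LL$ is closed under unions and has an order-reversing involution $^\perp$ such that $A\cup A^\perp=U$ for all $A\in\LL$ and the relation with the columns $M_x^\perp$, $x\in U$, lists a base.
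\end{enumerate}
\end{theorem}

\begin{proof}
Claim (a) follows from Theorem~\ref{thm:main}(a), because unused indices can be given empty columns.

(b) If a reflexive relation lists $\G$, let $\alpha$ assign to the members of $\J\sqcup\G$ distinct indices at which they occur as columns, and let $\beta(x)=N_x$.

Conversely, put $U_0=U\setminus\bigcup\G$. Let $U_1$ be the least set which contains all points outside the range of $\alpha$ and contains $\alpha(\beta(x))$ for each $x\in U_0\cap U_1$. Define $N_x=\beta(x)$ for $x\in U_0\cap U_1$, and $N_x=\alpha^{-1}(x)$ for $x\notin U_1$. We have $\alpha(N)\in U_1$ exactly when $N=\beta(x)$ for some $x\in U_0\cap U_1$. So these two rules use each member of $\J\sqcup\G$ exactly once. For $x\in U_1\setminus U_0$, let $N_x$ be any member of $\G$ containing $x$. The resulting relation is reflexive and lists $\G$.

(c) Let $R$ be a tolerance, and put $A^\perp=(U\setminus A)^\UP$. This map reverses inclusion, and $A\cup A^\perp=U$. By symmetry, $A^{\perp\perp}=A^{\DOWN\UP}$ is the union of the columns included in $A$, which equals $A$ if $A\in\LL$. Moreover, $M_x=(U\setminus R(x))^\UP=N_x^\perp$, and hence $M_x^\perp=N_x$.

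Conversely, put $N_x=M_x^\perp$. Then $x\in N_x$, because $x\notin M_x$. Symmetry follows from
\[
y\notin N_x\iff M_x^\perp\subseteq M_y\iff M_y^\perp\subseteq M_x\iff x\notin N_y .
\]
In both directions Theorem~\ref{thm:main}(a) completes the proof. \qed
\end{proof}

\section{Families determined by irredundant coverings and by quasiorders}\label{sec:prime}

In this section we consider a class of families for which splitting can be replaced by a closure property. Suppose that $\LL$ is closed under unions. Then it is a complete lattice, in which $\bigwedge_iB_i$ is the greatest support included in $\bigcap_iB_i$.

A point $p$ is \emph{principal} if there is a least support $L_p$ containing it. The sets $L_p$ are the completely join-prime elements of $\LL$; compare the cores of neighbourhoods in \cite{JR24}. We call $\F$ \emph{prime-generated} if $\LL$ is closed under unions and every support is a union of sets $L_p$.

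We call $\F$ \emph{coordinatewise complete} if $\LL$ is closed under unions, $\F$ is closed under $\sim$, and for every subfamily $\{\fn{A_i}{B_i}\}_i$ of $\F$ the functions
\begin{equation}\label{eq:operations}
\Big\langle\bigcup_iA_i,\ \bigwedge_iB_i\Big\rangle\qquad\text{and}\qquad\Big\langle\bigwedge_iA_i,\ \bigcup_iB_i\Big\rangle
\end{equation}
are defined and belong to $\F$. They are then the join and the meet in $\F$. In other words, the core--support pairs form a complete polarity sublattice of the product of the lattice of cores and the lattice of supports. The complete polarity sublattices of $\mathbf{3}^U$ are exactly the coordinatewise complete families for which $\LL$ is closed under intersections. They are prime-generated, because all points are principal.

The two propositions below both lead to the equality
\begin{equation}\label{eq:full}
\F=\{\fn{A}{B}\mid A,B\in\LL,\ \fn{A}{B}\text{ is coherent, and }A\cap B\cap K=\emptyset\},
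\end{equation}
in which the inclusion $\subseteq$ is clear whenever $\F$ is closed under $\sim$. For a relation on $U$, the right side is Umadevi's description of the completion \cite{Uma}. For quasiorders, (\ref{eq:full}) is the result of \cite{JPR13}.

\begin{proposition}\label{prop:relation-full}
If $\F=\F_R$ is prime-generated, then it satisfies {\rm(\ref{eq:full})} and is coordinatewise complete.
\end{proposition}

\begin{proof}
Let $\fn{A}{B}$ belong to the right side of (\ref{eq:full}), and put $X=\{v\mid N_v\subseteq A\}$. Then $f_X=\fn{A}{B_0}$, where $B_0\subseteq B$ by (\ref{eq:side}). Let $W$ be the set of dominated $v$ with $N_v\subseteq A\cap B$. By Lemma~\ref{lem:erase}(a), $\fn{A}{B_0\cup W^\UP}\in\F$. It remains to show that $B\subseteq B_0\cup W^\UP$.

Let $L_p\subseteq B$. Since $L_p\in\J$, we have $L_p=N_v$ for some $v$. If $L_p\nsubseteq A$, then $L_p\subseteq B_0$. Otherwise $p\in A\cap B$, so $p$ is not crisp, and $p\in N_w$ for some $w\neq v$. Then $L_p\subseteq N_w$, and therefore $v\in W$. This proves (\ref{eq:full}).

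Now let $\fn{A_i}{B_i}\in\F$, $A=\bigcup_iA_i$ and $B=\bigwedge_iB_i$. A column not included in $A$ is included in every $B_i$, and hence in $B$. So $\fn{A}{B}$ is defined and coherent. Also $A\cap B\subseteq\bigcup_i(A_i\cap B_i)$ is disjoint from $K$, and thus $\fn{A}{B}\in\F$. Meets are obtained by applying $\sim$. \qed
\end{proof}

\begin{lemma}\label{lem:least}
Let $\F$ be coordinatewise complete and $Z\subseteq U$. Then $\F$ contains a function $\fn{A_Z}{M_Z}$ such that every point of $A_Z$ is compatible with some point of $Z$.
\end{lemma}

\begin{proof}
For $x\in U$, consider the meet of all $f\in\F$ with $f(x)=1$. Its second component is $M_x$, because every support is the second component of a member of $\F$. If $y\not\approx x$, then closure under $\sim$ gives $f\in\F$ with $f(x)=1$ and $f(y)=0$, so $y$ is not in the first component. The join of these meets over $x\in Z$ is the required function. \qed
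\end{proof}

\begin{proposition}\label{prop:complete-full}
Let $\F$ be prime-generated and coordinatewise complete. Then {\rm(\ref{eq:full})} holds, and there is a serial relation satisfying {\rm (a)--(c)} of Lemma~\ref{lem:invariants}.
\end{proposition}

\begin{proof}
Let $p\notin K$ be principal. Choose $g,h\in\F$ with $g(p)=u$ and $S(h)=L_p$. By (\ref{eq:operations}),
\[
\fn{L_p}{U}=g\wedge{\sim}g\wedge h\in\F .
\]
Now let $\fn{A}{B}$ belong to the right side of (\ref{eq:full}), and put $Z=U\setminus B$. Then $M_Z=B$, and coherence gives $A_Z\subseteq A$. A principal point $p\in A\setminus A_Z$ lies in $B$, because $A_Z\cup B=U$, and so it is not crisp. The join of $\fn{A_Z}{B}$ and the functions $\fn{L_p}{U}$ for all these $p$ is $\fn{A}{B}$. This proves (\ref{eq:full}).

Take as columns all granules, those meeting $K$ once and the others twice. If $p$ and $q$ are compatible principal points and $\fn{A}{B}\in\F$, then $\{p,q\}$ is included in $A$ or in $B$, and so is $L_p\cup L_q$. Thus $L_p\cup L_q$ is a granule. The case $p=q$ gives (a). Since $U\in\LL$, the relation is serial.

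For (b), the points of a granule are compatible by definition. Conversely, let $x\approx y$, and let $Z$ be the set of principal points $p$ with $x\in L_p$. As $M_Z$ is a union of sets $L_p$ with $p\notin Z$, we have $x\notin M_Z$. So $\fn{A_Z}{M_Z}$ has the value $1$ at $x$, which forces $y\in A_Z$. Choose a principal $q$ with $y\in L_q\subseteq A_Z$. Then $q\approx p$ for some $p\in Z$, and the granule $L_p\cup L_q$ contains $x$ and $y$.

For (c), let $x$ be a crisp point of a granule $N$. If $f\in\F$ and $x\in S(f)$, then $f(x)=1$, and so $N\subseteq S(f)$. Thus $N$ is the least support containing $x$. It is therefore the only granule containing $x$, and $|R(x)|=1$. Conversely, if $|R(x)|=1$, then $x$ lies in just one granule $N$, and $N$ meets $K$. By (a), every support containing $x$ includes $N$. If $f(x)=u$ for some $f\in\F$, then $f$ would be $u$ on all of $N$, which is impossible. \qed
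\end{proof}

\begin{theorem}\label{thm:prime}
A prime-generated family $\F$ is representable if and only if it is coordinatewise complete. In this case a serial relation determines $\F$ if and only if it satisfies {\rm (a)--(c)} of Lemma~\ref{lem:invariants}.
\end{theorem}

\begin{proof}
Let $\F$ be coordinatewise complete, and let $R$ satisfy (a)--(c). Then $\F$ and $\F_R$ have the same $\LL$, $\approx$ and $K$. Both satisfy (\ref{eq:full}), by Propositions~\ref{prop:complete-full} and~\ref{prop:relation-full}, so they are equal. Such an $R$ exists by Proposition~\ref{prop:complete-full}. The converse implications are Proposition~\ref{prop:relation-full} and Lemma~\ref{lem:invariants}. \qed
\end{proof}

A covering $\mathcal{H}$ of $U$ is \emph{irredundant} if each $H\in\mathcal{H}$ has a point lying in no other member. It \emph{induces} the tolerance $\bigcup_{H\in\mathcal{H}}H\times H$. The next theorem answers the question in the concluding remarks of \cite{JR21}.

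\begin{theorem}\label{thm:covering}
A family $\F\subseteq\mathbf{3}^U$ is determined by a tolerance induced by an irredundant covering of $U$ if and only if it is coordinatewise complete and satisfies the following conditions.
\begin{enumerate}[\rm ({T}1)]
\item $\LL$ is an atomic Boolean lattice.
\item $x\approx y$ if and only if $\LL$ has atoms $H\ni x$ and $H'\ni y$ with $H\cap H'\neq\emptyset$.
\item $x$ is crisp if and only if $\{x\}\in\LL$.
\end{enumerate}
The covering is then unique: it is the set of atoms of $\LL$.
\end{theorem}

\begin{proof}
Let $R$ be induced by an irredundant covering $\mathcal{H}$. Then $N_x=R(x)=\bigcup\{H\in\mathcal{H}\mid x\in H\}$, and $N_p=H$ if $p$ lies only in $H$. So the unions of columns are the unions of members of $\mathcal{H}$. By irredundance, they form a lattice isomorphic to the power set of $\mathcal{H}$, in which $H$ is the least member containing $p$. The sets $R(x)$ and $R(y)$ meet exactly when $x$ and $y$ lie in members of $\mathcal{H}$ that meet. Finally, $|R(x)|=1$ exactly when $\{x\}\in\mathcal{H}$, again by irredundance. Hence $\F_R$ is prime-generated, and the conditions are necessary by Theorem~\ref{thm:prime}.

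Conversely, assume the conditions, and let $\mathcal{H}$ be the set of atoms of $\LL$. In a complete atomic Boolean lattice, every element is a join of atoms and no atom is below the join of the others. Since joins are unions and $U\in\LL$, the set $\mathcal{H}$ is an irredundant covering and $\F$ is prime-generated. By the first paragraph, (T1)--(T3) say that the induced tolerance satisfies (a)--(c) of Lemma~\ref{lem:invariants}. Theorem~\ref{thm:prime} shows that it determines $\F$. \qed
\end{proof}

The theorem of \cite{JR21} on quasiorders takes the following form.

\begin{corollary}
A family $\F$ is determined by a quasiorder on $U$ if and only if it is a complete polarity sublattice of $\mathbf{3}^U$ such that
\begin{enumerate}[\rm ({Q}1)]
\item $x\approx y$ if and only if $x,y\in L_z$ for some $z$;
\item $x$ is crisp if and only if $x\notin L_z$ for all $z\neq x$.
\end{enumerate}
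\end{corollary}

\begin{proof}
For a quasiorder, the supports are the down-sets and $N_z=L_z$. Conversely, for a complete polarity sublattice, the relation with the columns $L_z$, $z\in U$, is a quasiorder satisfying Lemma~\ref{lem:invariants}(a). Conditions (Q1) and (Q2) are (b) and (c) of that lemma, so both directions follow from Theorem~\ref{thm:prime}. \qed
\end{proof}

\section{Recognizing the families of reflexive relations and tolerances}\label{sec:complexity}

In this section all sets are finite, and $\F$ is given by the list of all its members.

\begin{lemma}\label{lem:compute}
The family $\F_R$ can be computed in time polynomial in $|U|$, $|V|$ and the number of its supports. Given $\F$ and $R$, the equality $\F=\F_R$ can be tested in polynomial time.
\end{lemma}

\begin{proof}
Start with the pair $(\emptyset,\emptyset)$. For each column $N$ in turn, replace every current pair $(A,B)$ by $(A\cup N,B)$ and $(A,B\cup N)$, and delete duplicates. The final pairs give $\F_R$. All components that occur are supports of $\F_R$, which proves the first claim. For the second, we may stop and reject as soon as there are more than $|\F|^2$ distinct pairs. \qed
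\end{proof}

\begin{corollary}
Representability can be decided in polynomial time.
\end{corollary}

\begin{proof}
The subsets $\J$ and $\D$ of $\LL$ can be computed from their definitions. By Theorem~\ref{thm:main}(b), it suffices to test whether the membership relation between $U$ and $\J\sqcup\D$ is serial and determines $\F$. \qed
\end{proof}

For a relation on $U$ only $|U|$ columns are available, and they must cover all compatible pairs. This resembles covering the edges of a graph by cliques, which is NP-complete \cite{KSW}. The difficulty is that a reduction has to write down all of $\F$, which is usually exponentially large. We keep it small by using an ordered set of bounded width. For this we first subdivide a graph so that it fits into a bounded number of ordered classes, an idea familiar from track layouts \cite{DW}.

We call a graph \emph{local} if its vertices are points of $\mathbb{Z}^2$ and adjacent vertices differ by at most $2$ in each coordinate.

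\begin{lemma}\label{lem:local}
Given a local graph and an integer $k\geq1$, it is NP-hard to decide whether the vertices can be covered by $k$ cliques.
\end{lemma}

\begin{proof}
Given $m$ triples in a set of $3q$ elements, each element lying in at most three triples, it is NP-complete to decide whether $q$ of the triples partition the set \cite[Problem~SP2]{GJ}. Form a graph with a vertex for each element and a triangle for each triple, and join the three corners of the triangle to the respective elements of the triple.

In a partition of this graph into cliques, the elements lie in $3q$ distinct parts, each containing at most one corner. The triangles exhausted by these parts come from pairwise disjoint triples, so there are at most $q$ of them. Each other triangle needs a further part of its own. Thus $2q+m$ cliques suffice if and only if the required partition into triples exists.

Replacing an edge $ab$ which lies in no triangle by a path $a,x,y,b$ raises the least number of parts by exactly one. Indeed, a part $\{a,b\}$ can be replaced by $\{a,x\}$ and $\{y,b\}$, and if there is no such part we add $\{x,y\}$. In the other direction, we either delete the part $\{x,y\}$, or merge the parts of $x$ and $y$ and remove these two vertices.

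Let $h=\max(9q,3m)$ and $\ell=2h^2$, and number the elements and the triples from $0$. Place element $i$ at $(0,3i+1)$, and the corners of triple $j$ at $(\ell+1,3j+t)$ for $t=0,1,2$. Give the edges at element $i$ distinct initial heights among $3i,3i+1,3i+2$, and let the final height of an edge be the second coordinate of its corner. The map from initial to final heights extends to a permutation of $\{0,\dots,h-1\}$, which is a product of fewer than $h^2$ transpositions of neighbouring heights. Performing at most one transposition per step, we route the $3m$ edges as paths with disjoint interiors, each having one inner vertex with first coordinate $t$ for every $t=1,\dots,\ell$. The resulting graph is local, and we take $k=2q+m+3mh^2$. \qed
\end{proof}

\begin{theorem}\label{thm:reflexive}
It is NP-complete to decide whether $\F$ is determined by a reflexive relation on $U$, even if $\F$ is a complete polarity sublattice of $\mathbf{3}^U$. The same holds for serial relations on $U$.
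\end{theorem}

\begin{proof}
Both problems are in NP by Lemma~\ref{lem:compute}. Let $G$ be a nonempty local graph and $k\geq1$. Divide the vertices into at most $25$ \emph{classes} by reducing both coordinates modulo $5$. A clique contains at most one vertex of each class. Let $\preceq$ be the lexicographic order of $\mathbb{Z}^2$, which is invariant under translations.

\emph{Construction.} The ordered set $P_0$ has two points $x_a$ and $y_a$ for each vertex $a$. For $a$ and $b$ in the same class, put
\[
x_a\leq x_b\iff y_b\leq y_a\iff a\preceq b .
\]
There are no other comparabilities, so each class gives two chains. For a nonempty clique $Q$, let $D_Q$ be the down-set of $P_0$ generated by $\{x_a,y_a\mid a\in Q\}$.

Let $\pi=\{I,I'\}$ be a pair of these chains coming from different classes. Among the pairs $(p,q)\in I\times I'$ which lie in a common $D_Q$, we call the coordinatewise maximal ones the \emph{peaks} of $\pi$. For each such $\pi$ and each $p\in I\cup I'$, add a new point $p^\pi$, whose down-set consists of the points $s$ and $s^\pi$ with $s\leq p$. Let $P$ be the resulting ordered set, and let $r$ be the total number of peaks. Finally, let $U=P\cup O$, where $O$ consists of $1+r+k$ new points, each lying below every point of $U$. This defines a quasiorder on $U$.

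Let $R^*$ have the following columns, each once:
\begin{enumerate}[(i)]
\item the $|P|+1$ principal down-sets of $U$;
\item for each peak $(p,q)$ of each $\pi$, the down-set generated by $p^\pi$ and $q^\pi$;
\item the sets $D_Q\cup O$.
\end{enumerate}
Put $\F=\F_{R^*}$. Its supports are all the down-sets, and $\J$ consists of the principal ones. By Proposition~\ref{prop:relation-full}, $\F$ is a complete polarity sublattice of $\mathbf{3}^U$. The set $P$ is a union of at most $50+2\binom{50}{2}$ chains, so it has polynomially many down-sets. By Lemma~\ref{lem:compute}, $\F$ can be listed in polynomial time.

\emph{From cliques to a reflexive relation.} Let the nonempty cliques $Q_1,\dots,Q_k$, not necessarily distinct, cover $G$. Keep the columns (i) and (ii), and replace (iii) by the $k$ sets $D_{Q_i}\cup O$. This gives $|U|$ columns. Index the principal down-set of $p\in P$ by $p$, and the other columns by the points of $O$. We obtain a reflexive relation $R$ with the same supports as $R^*$.

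The crisp points are also the same. In both relations each point of $P_0\cup O$ lies in at least two columns, and the other points lie only in columns (i) and (ii). Next consider two points of some $D_Q\cup O$. If they are comparable, they lie in a column (i). If they come from different classes, they lie below a peak and hence in a column (ii). Otherwise they are $x_b$ and $y_c$, where $b\preceq a\preceq c$ for a vertex $a\in Q$ of their class. Then they lie in $D_{Q_i}$ whenever $a\in Q_i$. So the compatible pairs are unchanged, and $\F_R=\F$ by Theorem~\ref{thm:prime}.

\emph{From a serial relation to cliques.} Let $R\subseteq U\times U$ determine $\F$. Call $\{p^\pi,q^\pi\}$ a \emph{peak pair} if $(p,q)$ is a peak of $\pi$, and call $\{x_a,y_a\}$ a \emph{vertex pair}. Each of these pairs is compatible, so it lies in a column of $R$. The $|P|+1$ members of $\J$ are columns of $R$ and contain no such pair.

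A granule containing a peak pair of $\pi$ contains no other peak pair and no vertex pair. Indeed, the points compatible with $p^\pi$ lie in $O$, in the two chains of $\pi$, or in their $\pi$-copies. So the other pair could only be a peak pair of the same $\pi$. Two distinct peaks may be written as $(p,q)$ and $(p',q')$ with $p<p'$ and $q'<q$. Then $(p')^\pi\approx q^\pi$ would give a peak above $(p',q)$, contrary to the maximality of $(p,q)$. The peak pairs thus occupy $r$ further columns, and at most $k$ columns remain for the vertex pairs.

It now suffices to show that $\{a\mid x_a,y_a\in N\}$ is a clique for each granule $N$. Let $a$ and $b$ belong to this set, and let $\delta\in\{-2,\dots,2\}^2$ be congruent to $b-a$ modulo $5$. Since $x_a\approx y_b$, these points lie in a column (ii) or (iii) of $R^*$, and in either case in some $D_Q$. So $Q$ contains vertices $a'$ and $b'$ in the classes of $a$ and $b$ with $a\preceq a'$ and $b'\preceq b$. Locality gives $b'=a'+\delta$, and therefore
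\[
a+\delta\preceq a'+\delta=b'\preceq b .
\]
Interchanging $a$ and $b$ gives $b-\delta\preceq a$. Hence equality holds throughout, and $a=a'$ and $b=b'$ both lie in $Q$. Thus $G$ is covered by $k$ cliques, and the theorem follows from Lemma~\ref{lem:local}. \qed
\end{proof}

For tolerances we use the theorem of A.~Lubiw \cite{Lub} that it is NP-complete to decide whether a graph has an automorphism of order two without fixed vertices. F.~Lalonde \cite{Lal} proved that recognizing the systems of closed neighbourhoods of graphs is NP-complete, by relating them to involutions of bipartite graphs. We use the same connection, with graphs chosen so that $\F$ has polynomial size.

\begin{theorem}\label{thm:tolerance}
It is NP-complete to decide whether $\F$ is determined by a tolerance on $U$.
\end{theorem}

\begin{proof}
The problem is in NP by Lemma~\ref{lem:compute}. Let $G$ be a nonempty graph. Adding two vertices, each adjacent to all other vertices, does not change the answer to Lubiw's problem, because the vertices with this property form an invariant set and may be permuted freely. So we may assume that $G$ is connected and has minimum degree at least two.

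Define a graph $H$ with vertices $(z,i)$, where $z$ is a vertex or an edge of $G$ and $i\in\{0,1\}$. Join $(a,i)$ to $(e,i)$ if $a$ is an end of $e$, and join $(a,0)$ to $(a,1)$ for every vertex $a$. Let $U$ consist of all $(a,0)$ and $(e,1)$, and let $V$ consist of the other vertices. Then $H$ is bipartite with sides $U$ and $V$ of equal size. All its degrees are at least two, and two distinct vertices have at most one common neighbour.

The vertices $(e,i)$ are exactly those of degree two. So an automorphism of $H$ permutes the edges between $(a,0)$ and $(a,1)$, and it permutes the two connected layers left after deleting them. Hence the automorphisms interchanging $U$ and $V$ are the maps $(z,i)\mapsto(\gamma z,1-i)$, where $\gamma$ is an automorphism of $G$. Such a map is an involution if and only if $\gamma^2$ is the identity. It sends some vertex to a neighbour if and only if $\gamma$ fixes a vertex. Thus $G$ is a positive instance exactly when
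\begin{itemize}
\item[$(*)$] $H$ has an involutory automorphism which interchanges $U$ and $V$ and sends no vertex to a neighbour.
\end{itemize}

Write $H(v)$ for the set of neighbours of $v$. Let $R^*\subseteq U\times V$ have the columns $U\setminus H(v)$, and put $\F=\F_{R^*}$. The relation is serial, since a point adjacent to all of $V$ would have two common neighbours with any other point of $U$. The complement of a support is $U$, a set $H(v)$, a singleton or empty. So $\F$ can be listed in polynomial time. The columns are pairwise incomparable, and hence they are $|U|$ distinct members of $\J$.

By Lemma~\ref{lem:invariants}, the relations on $U$ determining $\F$ are therefore exactly those with the columns $U\setminus H(\sigma(y))$, $y\in U$, where $\sigma\colon U\to V$ is a bijection. Such a relation is symmetric if and only if $\sigma\cup\sigma^{-1}$ is an automorphism of $H$. It is reflexive if and only if no $y$ is adjacent to $\sigma(y)$. So $\F$ is determined by a tolerance if and only if $(*)$ holds. \qed
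\end{proof}

\section*{Concluding remarks}

For a closed family, the join-irreducible supports and the erasable granules give a representation whenever there is one. On a finite universe, the hard part is to fit such a representation into $U$. Complete polarity sublattices show this clearly: all of them are representable by Theorem~\ref{thm:prime}, and those of quasiorders are easy to recognize, but recognizing those of reflexive relations is NP-complete.

For families on an infinite set which are neither closed nor prime-generated, Theorem~\ref{thm:main}(a) still asks for a base to be found, and by Example~\ref{exa:limits}(a) the set $\D$ need not be one. We leave open whether this choice can be avoided.

\end{document}
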